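\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Solve}{Solve}

\title{Optimal Label Poisoning in Nearly Linear Time, and\\ Sharp Global Rates for the Trust Region Gradient Solver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding the most damaging $\ell_2$-bounded perturbation of the training labels in graph-based semi-supervised regression is a nonconvex trust region problem. Liu, Si, Zhu, Li and Hsieh showed that a gradient method reaches its global minimum, at a rate that becomes linear after an unspecified number of steps. We strengthen this result in two ways. For the general nonconvex trust region problem, we prove linear and $O(1/t)$ error bounds for the gradient method that hold from the first step, with sharp constants, and we bound the time it needs to reach its asymptotic rate. For the poisoning problem itself, we give an algorithm that finds a $(1-\eps)$-optimal attack on any graph of size $m$ in $m\log^{O(1)}(mY/\eps)$ expected operations, where $Y$ is the size of the labels relative to the budget. This bound covers the hard case and does not depend on the edge weights, on an eigenvalue gap or on a condition number. The best previous gap-free bound for iterative solvers was $\widetilde O(m/\sqrt\eps)$.
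\end{abstract}

\section{Introduction}
Label propagation~\cite{zhu} is a basic method of graph-based semi-supervised learning (G-SSL). It extends a few known labels harmonically to the rest of a similarity graph. One label can influence many predictions, so it is natural to ask how much damage a small change of the labels can do. For regression, Liu et al.~\cite{liu} reduced this question to the trust region problem
\begin{equation}\label{eq:trs}
f^*=\min_{\|z\|\le1}\ f(z)=\tfrac12z^\top Hz+g^\top z,\qquad \lambda_{\min}(H)<0 .
\end{equation}
Their main theorems state that a gradient method started along $-g$ converges to the global minimizer, and that the error eventually contracts by a constant factor per step.

These theorems give no running time, because they do not say when the contraction begins. They also exclude the \emph{hard case}, in which $g$ is orthogonal to the bottom eigenspace of $H$. Other solvers do have running time bounds, but these grow polynomially with $1/\eps$ or with a condition number, or require dense linear algebra. This leaves two questions. How many steps does the gradient method need? And can the optimal attack be computed at about the cost of reading the graph?

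We answer both questions.
\begin{itemize}
\item For every instance of \eqref{eq:trs} outside the hard case, the gradient iterates satisfy $\|z_t-z^*\|\le\sqrt2\,q^t$ for all $t$, with an explicit $q<1$. They also satisfy an $O(1/t)$ bound that involves no condition number. The constants in both bounds are optimal (Theorem~\ref{th:global} and Proposition~\ref{pr:sharp}).
\item The faster rate set by the Riemannian Hessian, which is the subject of the asymptotic theorem in~\cite{liu}, holds after an explicit number of steps (Theorem~\ref{th:hess}).
\item The poisoning problem can be solved to high accuracy in nearly linear time on every weighted graph, including in the hard case (Theorem~\ref{th:fast}). The dependence on $1/\eps$ drops from polynomial to polylogarithmic. The bound is independent of the weights, which matters for Gaussian kernels because their entries range over exponentially many scales.
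\end{itemize}

\section{Related Work}
Beck and Vaisbourd~\cite{bv} and Carmon and Duchi~\cite{cd20} also prove global convergence of projected gradient descent for \eqref{eq:trs}. Mor, Shustin and Avron~\cite{mor} treat Riemannian methods, and Song, Xia and Zheng~\cite{song} cover the hard case by doubling the dimension. Jiang and Li~\cite{jl} derive linear or sublinear rates from a local Kurdyka--\L ojasiewicz inequality, with instance-dependent constants. Carmon and Duchi~\cite{cd20} obtain non-asymptotic gradient descent rates for cubic regularization, while their statement for the trust region problem is asymptotic. We know of no earlier explicit global rate for this iteration. Our proof starts from the invariance of signs in the eigenbasis used in~\cite{bv,cd20,liu}, and comparisons between eigen-coordinates already appear in the norm monotonicity lemmas of~\cite{cd20,liu}. Relative entropy is a classical potential for multiplicative updates~\cite{arimoto}.

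The fastest iterative solvers for general $H$ use Lanczos or acceleration. They need $\widetilde O(\eps^{-1/2})$ products with $H$~\cite{hk,hn,cd18}, or $O(\sqrt{\kappa_0}\log(1/\eps))$ products, where $\kappa_0$ is the condition number of $H$ shifted by the optimal multiplier~\cite{cd18}; see also~\cite{wlk}. In the poisoning problem a product costs two Laplacian solves, and $\kappa_0$ can be infinite. For general $H$ these methods remain faster than gradient descent, so Theorems~\ref{th:global} and~\ref{th:hess} advance the theory of the gradient method only. Theorem~\ref{th:fast} improves on the worst-case running time of all of them for the poisoning problem.

The main external tool for Theorem~\ref{th:fast} is the M-matrix solver of Ahmadinejad, Jambulapati, Saberi and Sidford~\cite{ajss}. They also compute the top singular vector of an explicitly given nonnegative matrix, and Pirazzini and Spielman~\cite{ps} treat $p\to q$ norms of sparse nonnegative matrices. Our matrix is dense and only implicitly given, and our objective has a linear term of arbitrary signs. The outer loop combines the shrinking shifts of shift-and-invert methods~\cite{garber} with the hard-case correction of Mor\'e and Sorensen~\cite{ms}. Truncating weights at bottleneck values is a device from flow algorithms~\cite{ckmst}. What we add is a reduction of the poisoning problem, for arbitrary weights, to sparse and polynomially conditioned M-matrix systems.

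\section{Label Poisoning of G-SSL Regression}
\subsection{Problem setting}
Consider a graph with $n\ge1$ labeled and $n_u\ge1$ unlabeled nodes, and symmetric weights $S_{ij}\ge0$. Every unlabeled node is assumed to have a path to a labeled one. Put $N=n+n_u$, and let $m$ be $N$ plus the number of edges. If $L$ is the Laplacian, label propagation predicts $Ky_l$ from the labels $y_l$, where $K=L_{uu}^{-1}S_{ul}$. This matrix is nonnegative and its rows sum to one. The attacker solves
\begin{equation}\label{eq:attack}
\Phi^*=\max_{\|\delta\|\le d_{\max}}\ \Phi(\delta)=\|K(y_l+\delta)-y_u\|^2 .
\end{equation}
The estimated-label attack of~\cite{liu} is the case $y_l=0$, $y_u=0$. After rescaling to $d_{\max}=1$, problem \eqref{eq:attack} is \eqref{eq:trs} with $H=-K^\top K$ and $g=K^\top(y_u-Ky_l)$. Norms are Euclidean or spectral unless marked. Running times count real arithmetic operations, comparisons and square roots.

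\subsection{Toy example}
Take a cycle with unit weights on which $n\ge\eps^{-1/2}$ labeled nodes alternate with $n$ unlabeled ones. Let $y_l=0$, $y_u=\eps e_1$ and $d_{\max}=1$. Each prediction is the average of two neighboring labels, so one of $\pm\one/\sqrt n$ shows that $\Phi^*\ge1$.

Suppose that $2t+1<1/(2\sqrt\eps)$. A vector in $\operatorname{span}\{g,Hg,\dots,H^{t-1}g\}$ is supported on $2t$ consecutive labeled nodes. On these nodes $K^\top K$ is tridiagonal with entries $\frac14,\frac12,\frac14$, and its largest eigenvalue is $\cos^2\frac{\pi}{2(2t+1)}\le1-(2t+1)^{-2}$. Every feasible $\delta$ in this span therefore has
\[
\Phi(\delta)\le1-(2t+1)^{-2}+3\eps<(1-\eps)\Phi^* .
\]
Thus gradient, momentum and Lanczos methods started from $g$ all need $\Omega(\eps^{-1/2})$ steps, even on an unweighted graph. A better analysis of those methods cannot give Theorem~\ref{th:fast}.

\subsection{Global rates for the gradient solver}\label{sec:grad}
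In this subsection $H$ is any symmetric matrix of order $n\ge2$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $v_i$. Write $x^{(i)}=v_i^\top x$. As in~\cite{liu}, assume that $\lambda_1<0$ and $g^{(1)}\ne0$. The optimality conditions~\cite{ms} then give a unique minimizer $z^*$ and a multiplier $\lambda^*>-\lambda_1$ such that
\[
A:=H+\lambda^*I\succ0,\qquad Az^*=-g,\qquad\|z^*\|=1 .
\]

\begin{algorithm}[h]
\caption{Gradient solver}\label{alg:grad}
\KwData{$H$, $g$, a radius $\alpha\in(0,1]$, and a step size $\eta>0$ with $\eta\lambda_n\le1$.}
$z_0=-\alpha g/\|g\|$\;
\For{$t=0,1,2,\dots$}{
$\tilde z_t=z_t-\eta(Hz_t+g)$\;
\eIf{$\|z_t\|<1$ and $\|\tilde z_t\|<1$}{$z_{t+1}=\tilde z_t$ \quad(phase I)\;}{$z_{t+1}=\tilde z_t/\|\tilde z_t\|$ \quad(phase II)\;}
}
\end{algorithm}

Algorithm~\ref{alg:grad} is the two-phase solver of~\cite{liu} with the explicit Riemannian step $\eta/(1-\eta z_t^\top\nabla f(z_t))$ in place of a line search. Dropping the test $\|z_t\|<1$ gives projected gradient descent, which is the iteration analyzed in the global convergence proof of~\cite{liu}. We make no claim about other line searches. In the poisoning problem $H\preceq0$, so every $\eta>0$ is allowed. Define
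\[
\Delta_t=f(z_t)-f^*,\quad \Lambda=\frac1\eta+\lambda^*,\quad \mu=\lambda_1+\lambda^*,\quad q=1-\frac\mu\Lambda,\quad \tau=\frac{|g^{(1)}|}{\|g\|}.
\]
Then $0<q<1$ and $\Lambda\le1/\eta+\|H\|+\|g\|$. The next three results are proved in Appendix~\ref{app:conv}.

\begin{theorem}[Global rates]\label{th:global}
For Algorithm~\ref{alg:grad} and for projected gradient descent, every $t\ge1$ satisfies:
\begin{enumerate}
\item[(a)] $1-q^t\le z_t^{(i)}/z^{*(i)}\le(1-q^t)^{-1}$ whenever $g^{(i)}\ne0$;
\item[(b)] $\|z_t-z^*\|\le\sqrt2\,q^t$ and $\Delta_t\le2\Lambda q^{2t}$;
\item[(c)] $\displaystyle\Delta_t\le\frac{\Lambda}{2t}\log\frac1{\alpha\tau}$.
\end{enumerate}
\end{theorem}

Close to the hard case $\mu$ may be tiny, and the true rate can be much better than $q$. It is determined by the least eigenvalue of the Riemannian Hessian at $z^*$,
\[
\nu=\min\{\xi^\top A\xi:\ \xi\perp z^*,\ \|\xi\|=1\}\in[\mu,\ \lambda_2+\lambda^*].
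\]
Put $\kappa=\Lambda/\nu\ge1$.

\begin{theorem}[Explicit onset of the asymptotic rate]\label{th:hess}
Let $T$ be the first index at which Algorithm~\ref{alg:grad} has $\|z_T\|=1$. Then $T\le1+\log\frac1{\alpha\tau}/\log(1+\eta\lambda^*)$, and
\[
\|z_t-z^*\|^2\le\frac3{(\alpha\tau)^3}\exp\Big(-\frac{t-T}{28\kappa}\Big)\qquad\text{for all }t\ge T .
\]
Moreover, for each $\theta\in(0,1)$,
\[
\Delta_{t+1}\le\Big(1-\frac{1-\theta}\kappa\Big)^2\Delta_t\qquad\text{for all }t\ge T+84\kappa\log\frac{7\kappa}{\theta\alpha\tau}.
\]
\end{theorem}

\begin{proposition}[Sharpness]\label{pr:sharp}
Already for $n=2$, the constants $\sqrt2$ in Theorem~\ref{th:global}(b) and $\frac12$ in Theorem~\ref{th:global}(c) cannot be lowered. If $n=2$, $\alpha=1$, $\lambda_1<\lambda_2$ and $g^{(2)}\neq0$, then $\Delta_{t+1}/\Delta_t\to(1-1/\kappa)^2$.
\end{proposition}

\subsection{A nearly linear time attack}
We return to \eqref{eq:attack} and drop the assumption on $g$. Let $Y=1+(\|y_l\|+\|y_u\|)/d_{\max}$.

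\begin{theorem}[Nearly linear time]\label{th:fast}
For every instance of \eqref{eq:attack} and every $\eps\in(0,1)$, Algorithm~\ref{alg:fast} returns $\delta$ with $\|\delta\|=d_{\max}$ and
\[
\Phi(\delta)\ge(1-\eps)\Phi^* .
\]
The algorithm is randomized, but its output is always correct. Its expected running time is $m\log^{O(1)}(mY/\eps)$, with absolute implied constants.
\end{theorem}

The algorithm rests on two constructions. The first removes the scale of the weights. For an unlabeled node $v$, let $b(v)$ be the maximum, over paths from $v$ to a labeled node, of the smallest weight on the path. Put $b=\infty$ on labeled nodes, and $b_e=\min\{b(v),b(w)\}$ for an edge $e=vw$. Given $R\ge1$, define
\begin{equation}\label{eq:cap}
S'_e=\min\{S_e,Rb_e\},\qquad W=\diag(b)^{-1}L'_{uu},\qquad C=\diag(b)^{-1}S'_{ul}.
\end{equation}
Here $L'$ is the Laplacian of $S'$, and $\diag(b)$ is indexed by the unlabeled nodes. We will see that $K'=W^{-1}C$ is close to $K$ and that $W$ is polynomially conditioned.

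The second construction gives access to the resolvent of the dense matrix $G=K'^\top K'$. The matrix $\lambda I-G$ is a Schur complement of
\begin{equation}\label{eq:lift}
M_\lambda=\begin{pmatrix}\lambda I&0&-C^\top\\-C&W&0\\0&-I&W^\top\end{pmatrix},
\end{equation}
which has $O(m)$ nonzero entries. In this nonsymmetric arrangement, $M_\lambda$ is an M-matrix for every $\lambda>\|G\|$. This yields a nearly linear time routine $\Solve(\lambda,h)\approx(\lambda I-G)^{-1}h$. Its accuracy is fixed in Appendix~\ref{app:fast}, which contains the proof of Theorem~\ref{th:fast}.

\begin{algorithm}[h]
\caption{Nearly linear time label poisoning}\label{alg:fast}
\KwData{$S$, $y_l$, $y_u$, $d_{\max}$, $\eps$.}
Divide the labels by $d_{\max}$. Set $\eps_0=\eps/(8N)$ and $R=2Y^2N^2m^2/\eps_0$, and form $W,C$\;
Compute $g$ within distance $\eps_0$ of $K'^\top(y_u-K'y_l)$\;
Set $\Gamma=N+2+\|g\|$, $\zeta=\eps_0/(100\Gamma^2)$, $\omega=\eps_0/(256\sqrt n)$ and $\sigma=N+1$. Let $k$ be the least of $1,2,4,\dots$ with $2^k\ge2\sqrt n$\;
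Set $p_0=\one$, $p_j=\Solve(\sigma,p_{j-1})$ for $1\le j\le k$, and $\hat s=\|p_k\|^{-1/k}$\label{ln:est}\;
\lIf{$\hat s>4\omega$}{set $\sigma\gets\sigma-\hat s/4$ and go to line~\ref{ln:est}}
$x=\Solve(\sigma,-g)$\;
\eIf{$\|x\|\le1$}{$z=x+\theta p_1/\|p_1\|$, with $\theta$ chosen so that $\|z\|=1$\;}{
$\lambda_-=\sigma$, $\lambda_+=\Gamma$\;
\While{$\lambda_+-\lambda_->\zeta\omega$}{
$\lambda=(\lambda_-+\lambda_+)/2$, $x'=\Solve(\lambda,-g)$\;
\leIf{$\|x'\|>1$}{$(\lambda_-,x)\gets(\lambda,x')$}{$\lambda_+\gets\lambda$}
}
$z=x/\|x\|$\;}
\Return $\delta=d_{\max}z$\;
\end{algorithm}

\section{Conclusion}
The gradient solver for the nonconvex trust region problem obeys sharp error bounds from its first step. For label propagation, the optimal $\ell_2$ label attack can be found to high accuracy in time nearly linear in the size of the graph. The results are theoretical, and we have not implemented Algorithm~\ref{alg:fast}. Its analysis uses the nonnegativity of $K$, so it does not cover manifold regularization with signed features. The discrete classification attack is also outside its scope.

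\appendix
\section{Proof of Convergence}\label{app:conv}
Coordinates with $g^{(i)}=0$ vanish in $z^*$ and in every iterate, so we omit them from all sums. For the remaining coordinates put
\[
w_i=(z^{*(i)})^2,\qquad r_{t,i}=z_t^{(i)}/z^{*(i)},\qquad q_i=1-(\lambda_i+\lambda^*)/\Lambda\in[0,q].
\]
Then $q_1=q$, $\sum_iw_i=1$ and $\sum_iw_ir_{t,i}^2=\|z_t\|^2\le1$. From $Az^*=-g$ we get $|g^{(1)}|=\mu\sqrt{w_1}\le\mu\le\|g\|$, and hence
\begin{equation}\label{eq:init}
w_1\ge\tau^2,\qquad r_{0,i}=\alpha(\lambda_i+\lambda^*)/\|g\|\ge\alpha\tau .
\end{equation}
With $Q=I-A/\Lambda$ and $\rho=1+\eta\lambda^*$, the gradient step is $\tilde z_t=\rho\,(z^*+Q(z_t-z^*))$. Both methods therefore satisfy
\begin{equation}\label{eq:rec}
r_{t+1,i}=c_t(1-q_i+q_ir_{t,i}),\qquad c_t\in\{\rho,\ \rho/\|\tilde z_t\|\},
\end{equation}
and $c_t=\rho$ whenever $\|z_{t+1}\|<1$. In particular, all $r_{t,i}$ are positive. We will also use $1-1/\rho=\lambda^*/\Lambda$ and the identity
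\begin{equation}\label{eq:gap}
f(z)-f^*=\tfrac12(z-z^*)^\top A(z-z^*)+\tfrac{\lambda^*}2(1-\|z\|^2).
\end{equation}

\subsection{Proof of Theorem~\ref{th:global}}
\begin{lemma}[Coordinate bounds]\label{le:order}
For all $t\ge0$ we have $c_t\ge1$ and $r_{t,1}\le1$. For $t\ge1$ we have $1-q^t\le r_{t,i}\le(1-q^t)^{-1}$ and $r_{t,1}\ge c_{t-1}(1-q^t)$.
\end{lemma}
\begin{proof}
Let $a=\alpha\Lambda/\|g\|$. By \eqref{eq:init} and \eqref{eq:rec}, $r_{t,i}=\psi(q_i)$, where
\[
\psi(x)=(1-x)\sum_{k=0}^ta_kx^k,\qquad a_k=c_{t-1}\cdots c_{t-1-k}\ \ (k<t),\qquad a_t=a\,c_{t-1}\cdots c_0 .
\]
Assume inductively that $c_0,\dots,c_{t-1}\ge1$, so that $a_k\ge1$ for $k<t$. On $(0,1)$ the function
\[
\frac{\psi(x)-1}{(1-x)x^t}=\sum_{k<t}(a_k-1)x^{k-t}+(a_t-1)-\sum_{k>t}x^{k-t}
\]
is strictly decreasing and tends to $-\infty$ as $x\to1$. So there is $x_0\in[0,1)$ such that $\psi>1$ on $(0,x_0)$ and $\psi<1$ on $(x_0,1)$. If $r_{t,1}>1$, then $q<x_0$ and all $r_{t,i}\ge1$, which contradicts $\|z_t\|\le1$. Thus $r_{t,1}\le1$.

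We also have $(q_i-x_0)(r_{t,i}^2-1)\le0$ for all $i$. Convexity of the square gives
\[
\frac{\|\tilde z_t\|^2}{\rho^2}\le1+\sum_iw_iq_i(r_{t,i}^2-1)\le1+x_0\sum_iw_i(r_{t,i}^2-1)\le1 .
\]
Both possible values of $c_t$ are therefore at least $1$, which closes the induction.

Now let $t\ge1$. Since $a_k\ge c_{t-1}$ for $k<t$, we have $\psi(x)\ge c_{t-1}(1-x^t)$. This gives both lower bounds. For the upper bound set $e_k=1$ for $k<t$, $e_t=\min\{a,1\}$, and $\chi(x)=(1-x)\sum_{k\le t}e_kx^k\in[1-x^t,1]$. The sequence $a_k/e_k$ is nondecreasing, and $\psi(x)/\chi(x)$ is its mean under weights proportional to $e_kx^k$. The derivative of this mean with respect to $\log x$ is the covariance of $a_k/e_k$ and $k$, which is nonnegative. Hence
\[
r_{t,i}\le\frac{\psi(q_i)}{\chi(q_i)}\le\frac{\psi(q)}{\chi(q)}\le\frac1{1-q^t}.\qedhere
\]
\end{proof}

For the sublinear rate we use the potential
\[
D_t=\sum_iw_i\varphi(r_{t,i}),\qquad\varphi(r)=r^2-1-2\log r .
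\]
On the sphere, $D_t$ is the relative entropy between the squared eigen-coordinates of $z^*$ and those of $z_t$. The function $\varphi(r)-(r-1)^2=2(r-1-\log r)$ is convex and nonnegative, and it vanishes at $1$.

\begin{lemma}[Entropy decrease]\label{le:ent}
For all $t\ge0$,
\[
D_t-D_{t+1}\ge\sum_iw_i(1-q_i)\varphi(r_{t,i})\qquad\text{and}\qquad D_t-D_{t+1}\ge\frac4\Lambda\Delta_{t+1}.
\]
\end{lemma}
\begin{proof}
Write $r_i=r_{t,i}$, $u_i=1-q_i+q_ir_i$ and $r_i'=c_tu_i$. The convexity just noted gives
\begin{equation}\label{eq:e1}
\varphi(r_i)-\varphi(u_i)\ge(1-q_i)\varphi(r_i)+q_i(1-q_i)(r_i-1)^2\ge2q_i(1-q_i)(r_i-1)^2 .
\end{equation}
Put $h=1-1/c_t\in[0,1)$ and $Z=\|z_{t+1}\|^2\le1$. Since $-2\log(1-h)\ge2h+h^2$,
\begin{align}
\sum_iw_i\big(\varphi(u_i)-\varphi(r_i')\big)&=(h^2-2h)Z-2\log(1-h)\ \ge\ 2h(1-Z)+2h^2Z\notag\\
&=\frac{2\lambda^*}\Lambda(1-Z)+2\sum_iw_i(r_i'-u_i)^2 .\label{eq:e2}
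\end{align}
The last equality holds because $r_i'-u_i=hr_i'$, and because $h=\lambda^*/\Lambda$ when $Z<1$. As \eqref{eq:e2} is nonnegative, the first claim follows from \eqref{eq:e1}.

Next, $r_i'-1=q_i(r_i-1)+(r_i'-u_i)$, so convexity of the square gives
\[
(1-q_i)(r_i'-1)^2\le q_i(1-q_i)(r_i-1)^2+(r_i'-u_i)^2 .
\]
Combining this with \eqref{eq:e1} and \eqref{eq:e2}, we obtain
\[
D_t-D_{t+1}\ge2\sum_iw_i(1-q_i)(r_i'-1)^2+\frac{2\lambda^*}\Lambda(1-Z).
\]
By \eqref{eq:gap}, the right side equals $4\Delta_{t+1}/\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:global}]
Part (a) is in Lemma~\ref{le:order}.

For (b), put $l=1-q^t$. If $l\le r\le1/l$, then $r^2+1\le(l+1/l)r$, and so
\[
(r-1)^2\le\frac{(1-l)^2}{1+l^2}(r^2+1)\le q^{2t}(r^2+1).
\]
Averaging with the weights $w_i$ gives $\|z_t-z^*\|^2\le2q^{2t}$. Since $A\preceq\Lambda I$, the first term of \eqref{eq:gap} is at most $\Lambda q^{2t}$. The second term is nonzero only if $\|z_t\|<1$. In that case $c_{t-1}=\rho$, so Lemma~\ref{le:order} gives $\rho(1-q^t)\le1$, that is, $\lambda^*\le\Lambda q^t$. Also $1-\|z_t\|^2\le1-l^2\le2q^t$. Hence the second term is at most $\Lambda q^{2t}$ as well.

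For (c), note that $z_{t+1}$ is a nearest point to $\tilde z_t$ in a set that contains $z_t$, namely the ball or the sphere. With $d=z_{t+1}-z_t$, this implies $\nabla f(z_t)^\top d+\|d\|^2/(2\eta)\le0$. Since $H\preceq I/\eta$, the sequence $\Delta_t$ is nonincreasing. Summing the second inequality of Lemma~\ref{le:ent} gives $4t\Delta_t\le\Lambda D_0$. Finally, by \eqref{eq:init},
\[
D_0=\alpha^2-1-2\sum_iw_i\log r_{0,i}\le2\log\frac1{\alpha\tau}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:hess}}
Write $\|d\|_A^2=d^\top Ad$. We first show that the local quantity $\nu$ controls the growth of $f$ on a whole hemisphere.

\begin{lemma}[Growth]\label{le:growth}
If $\|z\|=1$ and $z^{(1)}z^{*(1)}\ge0$, then $d=z-z^*$ satisfies $\|d\|_A^2\ge\frac\nu6\|d\|^2$.
\end{lemma}
\begin{proof}
Choose the sign of $v_1$ so that $z^{*(1)}>0$. Write $d=d_1v_1+d'$ with $d'\perp v_1$, and choose $\xi_1$ so that $\xi=\xi_1v_1+d'$ is orthogonal to $z^*$. The equation $\|z\|=\|z^*\|$ becomes
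\[
d_1s=2\xi_1z^{*(1)}-\|d'\|^2,\qquad s=z^{(1)}+z^{*(1)}\ge\max\{z^{*(1)},|d_1|\}.
\]
If $|d_1|>\|d'\|$, division by $s$ gives $|d_1|\le2|\xi_1|+\|d'\|$. Otherwise this inequality is trivial. Hence $d_1^2\le5\|\xi\|^2$ and $\|d\|^2\le6\|\xi\|^2$. Since $(A-\mu I)v_1=0$,
\[
\|d\|_A^2=\mu\|d\|^2+\xi^\top(A-\mu I)\xi\ge\mu\|d\|^2+(\nu-\mu)\|\xi\|^2\ge\tfrac\nu6\|d\|^2.\qedhere
\]
\end{proof}

\begin{lemma}[One step on the sphere]\label{le:local}
Let $t\ge T$, $d=z_t-z^*$, $d^+=z_{t+1}-z^*$ and $P=I-z^*z^{*\top}$. Then
\[
\|d^+-PQPd\|\le3\|d\|^2,\qquad\|d^+\|_A\le\big(1-\tfrac1\kappa+9\sqrt\kappa\,\|d\|\big)\|d\|_A .
\]
\end{lemma}
\begin{proof}
Let $e=Qd$ and $h=\|z^*+e\|-1$, so that $z_{t+1}=(z^*+e)/(1+h)$. We have $|h|\le\|e\|\le\|d\|$, $\|d^+\|\le|h|+\|e\|\le2\|d\|$, and $0\le h-e^\top z^*\le\|e\|^2/2$. Consequently
\[
d^+-Pe=(e^\top z^*-h)z^*-hd^+
\]
has norm at most $\frac52\|d\|^2$. Also $d-Pd=-\frac12\|d\|^2z^*$. This proves the first bound.

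On $(z^*)^\perp$ the operator $PQP=I-PAP/\Lambda$ commutes with $PAP$ and has spectrum in $[0,1-1/\kappa]$. So $\|PQPd\|_A\le(1-1/\kappa)\|Pd\|_A$, and therefore
\[
\|d^+\|_A\le(1-1/\kappa)\|d\|_A+\tfrac72\sqrt\Lambda\,\|d\|^2 .
\]
The second bound follows from Lemma~\ref{le:growth} and $\frac72\sqrt6<9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hess}]
Let $\ell=\log\frac1{\alpha\tau}$. By \eqref{eq:rec} and Lemma~\ref{le:order}, $r_{t+1,1}\ge c_tr_{t,1}\ge r_{t,1}$. Thus $e^{-\ell}\le r_{t,1}\le1$ and $\varphi(r_{t,1})\le2\ell$. Since $c_t=\rho$ for $t<T-1$, we get $\rho^{T-1}\le e^\ell$, which is the bound on $T$.

Put $X_t=D_t/w_1$ and $X_t'=X_t-\varphi(r_{t,1})\ge0$. Let $t\ge T$. We use the first inequality of Lemma~\ref{le:ent} in two ways. Since $1-q_i\ge1/\kappa$ for $i\ge2$, it gives $X_t-X_{t+1}\ge X_t'/\kappa$. Since $\varphi(r)\ge(r-1)^2$, together with Lemma~\ref{le:growth} it gives
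\[
X_t-X_{t+1}\ge\frac{\|z_t-z^*\|_A^2}{\Lambda w_1}\ge\frac{(1-r_{t,1})^2}{6\kappa}.
\]
For $0<r\le1$, the inequality $-2\log r\le1/r-r$ implies $\varphi(r)\le(1-r)^2(1+1/r)$. Considering $r\ge\frac12$ and $r<\frac12$ separately, we get $(1-r)^2\ge\frac14\min\{\varphi(r),1\}$. Hence
\begin{equation}\label{eq:drift}
7\kappa(X_t-X_{t+1})\ge X_t'+(1-r_{t,1})^2\ge\max\big\{X_t-2\ell,\ \tfrac14\min\{X_t,1\}\big\}.
\end{equation}

By \eqref{eq:init}, $X_T\le X_0\le2\ell e^{2\ell}\le e^{3\ell}$. By \eqref{eq:drift}, after $\lceil21\kappa\ell\rceil$ steps we have $X_t\le2\ell+1$. After a further $\lceil56\kappa\ell\rceil$ steps we have $X_t\le1$. From then on, each step multiplies $X_t$ by at most $1-1/(28\kappa)$. So for some $T'\le T+77\kappa\ell+2$ and all $t\ge T'$,
\[
\|z_t-z^*\|^2\le D_t\le X_t\le e^{-(t-T')/(28\kappa)}\le3e^{3\ell}e^{-(t-T)/(28\kappa)} .
\]
For $T\le t<T'$ the last expression exceeds $2$, while $\|z_t-z^*\|^2\le2$ because $z_t^\top z^*\ge0$. This proves the distance bound.

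For $t\ge T+84\kappa\log\frac{7\kappa}{\theta\alpha\tau}$, the distance bound gives $9\sqrt\kappa\,\|z_t-z^*\|\le\theta/\kappa$. Lemma~\ref{le:local} and \eqref{eq:gap} complete the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:sharp}}
Take $H=\diag(-1,-1+a)$ with $0<a\le1$, $g=-s(\tau,\sqrt{1-\tau^2})$ and $\eta=\alpha=1$. Let $s\downarrow0$ with $a,\tau,t$ fixed. Since $\mu\le s$, we have $\Lambda\to2$, $q\to1$ and $z^*\to e_1$. The iterate $z_t$ tends to the power method iterate for $I-H$. Its angle $\phi$ with $e_1$ satisfies
\[
\tan\phi=(1-a/2)^t\sqrt{\tau^{-2}-1},\qquad\text{and}\qquad\Delta_t\to\tfrac a2\sin^2\phi .
\]
Fix $\theta\in(0,1)$, and set $\tau=e^{-\ell}$, $t=\ell^2$ and $a=2(1-\theta)/\ell$ for an integer $\ell\to\infty$. Then $\phi\to\pi/2$. Hence $\|z_t-z^*\|/q^t\to\sqrt2$ and $t\Delta_t/(\Lambda\ell)\to(1-\theta)/2$. Since $\theta$ is arbitrary, both constants are optimal.

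For the last claim, we have $r_{0,1}<1<r_{0,2}$, and \eqref{eq:rec} preserves these inequalities on the sphere. So $z_t\ne z^*$ for all $t$. In dimension two $PQP=(1-1/\kappa)P$, and Lemma~\ref{le:local} gives $d^+=(1-1/\kappa)d+O(\|d\|^2)$. The limit follows from \eqref{eq:gap}.\qed

\section{Proof of the Running Time}\label{app:fast}
A nonsingular M-matrix is a matrix $M=sI-B$, where $B$ is entrywise nonnegative and has spectral radius less than $s$. Equivalently, $M$ has nonpositive off-diagonal entries and an entrywise nonnegative inverse. In that case $s$ may be taken to be its largest diagonal entry~\cite[Ch.~6]{bp}. We use the following published result.

\begin{fact}[{\cite[Theorem~2]{ajss}, with the solver of~\cite{lu}}]\label{fact}
Let $M=sI-B$ be a nonsingular M-matrix whose order and number of nonzero entries are $O(m)$. Let $\xi\in(0,1)$ and $\Theta\ge s\max\{\|M^{-1}\|_1,\|M^{-1}\|_\infty\}$ be given. In time $m\log^{O(1)}(m\Theta/\xi)$ one can, with high probability, construct and apply an operator $\mathcal P$ such that $\mathbb E\|h-M\mathcal P(h)\|\le\xi\|h\|$ for each $h$.
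\end{fact}

The reduction in~\cite{ajss} calls a solver for row-column diagonally dominant systems as a black box. The solver quoted there costs $m^{1+o(1)}$ times logarithmic factors, and the one in~\cite{lu} gives the form above. By Markov's inequality, one attempt has residual at most $2\xi\|h\|$ with probability bounded below by a constant. The residual can be checked in time $O(m)$. By repeating until the check succeeds, we may assume that the residual bound always holds and that the time bound holds in expectation.

\begin{lemma}[Removing the scale of the weights]\label{le:cap}
The matrices in \eqref{eq:cap} can be computed in time $O(m\log m)$. The matrix $W$ is a nonsingular M-matrix, $K'$ is nonnegative with unit row sums, and entrywise
\[
0\le C\le1,\qquad|W|\le NR,\qquad0\le W^{-1}\le N,\qquad|K-K'|\le m^2/R .
\]
\end{lemma}
\begin{proof}
Loops do not affect the Laplacian and are discarded. The values $b(v)$ are found by the bottleneck version of Dijkstra's algorithm, started from all labeled nodes. An edge from an unlabeled node $v$ to a labeled node has weight at most $b(v)$. So such an edge is unchanged, and $C\le1$. Every edge $e$ at $v$ has $S'_e\le Rb(v)$, so $|W|\le NR$. The row scaling cancels in $K'=W^{-1}C$, so $K'$ is the label propagation matrix of $S'$.

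For a function $h$ on the nodes, let $\nabla_eh$ be its difference across $e$, in a fixed orientation. For an unlabeled node $x$, let $\phi_x\ge0$ be column $x$ of the symmetric matrix $(L'_{uu})^{-1}$, extended by zero to the labeled nodes. We claim that
\begin{equation}\label{eq:unit}
S'_e|\nabla_e\phi_x|\le1\qquad\text{for every edge }e .
\end{equation}
Suppose that $e=vw$ and $\phi_x(v)>\phi_x(w)$. The set $U=\{\phi_x\ge\phi_x(v)\}$ contains no labeled node, so the sum of $L'\phi_x$ over $U$ is at most $1$. This sum is the total flow along the edges leaving $U$. All these flows are nonnegative and one of them is along $e$, which proves \eqref{eq:unit}.

On a simple path that attains $b(v)$, every node has $b$-value at least $b(v)$. So every edge of the path has $S'_e\ge b(v)$. Summing \eqref{eq:unit} along the path gives $0\le(W^{-1})_{xv}=\phi_x(v)b(v)\le N$. In particular $W$ is a nonsingular M-matrix.

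Let $h$ and $h'$ be the harmonic extensions, under $S$ and $S'$, of the indicator of one labeled node. They take values in $[0,1]$. We claim that every changed edge $e=vw$ satisfies
\begin{equation}\label{eq:flow}
S_e|\nabla_eh|\le mb_e .
\end{equation}
We have $S_e>b_e$. Let $V$ be the component containing $e$ in the subgraph of edges heavier than $b_e$. It has no labeled node, since otherwise $b(v)$ and $b(w)$ would both exceed $b_e$. Suppose that $h(v)>h(w)$, and let $U=\{x\in V:h(x)\ge h(v)\}$. By harmonicity, the total flow out of $U$ is zero. Edges from $U$ to $V\setminus U$, including $e$, carry nonnegative flow. Each edge leaving $V$ carries at most $b_e$ in absolute value. This proves \eqref{eq:flow}.

Finally, $L'(h-h')=(L'-L)h$ on the unlabeled nodes, and $h-h'$ vanishes on the labeled ones. Therefore
\[
|h(x)-h'(x)|=\Big|\sum_{e\text{ changed}}(S_e-S'_e)\,\nabla_eh\,\nabla_e\phi_x\Big|\le\sum_{e\text{ changed}}\frac{mb_e}{Rb_e}\le\frac{m^2}R.\qedhere
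\]
\end{proof}

Let $\beta=\|G\|$. Since $K'$ is nonnegative with unit row sums, $\beta\le\|K'\|_F^2\le N$. Below, ``polynomial'' means bounded by a fixed polynomial in $mY/\eps$. By Lemma~\ref{le:cap}, the norms of $C$, $W$ and $W^{-1}$ are polynomial. So the vector
\[
g_0=K'^\top(y_u-K'y_l)=C^\top W^{-\top}(y_u-W^{-1}Cy_l)
\]
can be approximated within $\eps_0$ by two applications of Fact~\ref{fact} with polynomial $\Theta$ and $1/\xi$. The result $g$ has $\|g\|\le NY+1$. Hence $\Gamma$, $1/\zeta$ and $1/\omega$ are polynomial too.

\begin{lemma}[Resolvent]\label{le:solve}
For $\lambda\in[\beta+\omega,\Gamma]$ and $h\in\mathbb R^n$, one can compute in expected time $m\log^{O(1)}(mY/\eps)$ a vector $\Solve(\lambda,h)$ with
\[
\|\Solve(\lambda,h)-(\lambda I-G)^{-1}h\|\le\zeta\|h\|/\Gamma .
\]
\end{lemma}
\begin{proof}
The off-diagonal entries of $M_\lambda$ in \eqref{eq:lift} are nonpositive. The system $M_\lambda(x_1,x_2,x_3)=(h_1,h_2,h_3)$ has the unique solution
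\begin{gather*}
x_1=(\lambda I-G)^{-1}\big(h_1+K'^\top(W^{-1}h_2+h_3)\big),\\
x_2=K'x_1+W^{-1}h_2,\qquad x_3=W^{-\top}(x_2+h_3).
\end{gather*}
The matrices $K'$, $W^{-1}$ and $(\lambda I-G)^{-1}=\sum_{j\ge0}\lambda^{-j-1}G^j$ are entrywise nonnegative. Their norms are at most $\sqrt N$, $N^2$ and $1/\omega$. So $M_\lambda$ is a nonsingular M-matrix, and both it and its inverse have polynomial norm. Apply Fact~\ref{fact} to the right-hand side $(h,0,0)$ with a sufficiently large polynomial $1/\xi$, and return the first block.
\end{proof}

\begin{lemma}[Locating the shift]\label{le:shift}
Line~\ref{ln:est} of Algorithm~\ref{alg:fast} is executed $O(\log(N/\omega))$ times, always with $\sigma-\beta\ge\omega$. After its last execution, $u=p_1/\|p_1\|$ satisfies $u^\top(\sigma I-G)u\le\eps_0/8$.
\end{lemma}
\begin{proof}
Let $s=\sigma-\beta$. Initially $1\le s\le N+1$. Suppose that $s\ge\omega$, and put $F=(\sigma I-G)^{-1}$. By the Perron--Frobenius theorem, $G$ has a nonnegative unit eigenvector for $\beta$. Its inner product with $\one$ is at least $1$. Hence
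\[
s^{-j}\le\|F^j\one\|\le\sqrt n\,s^{-j}\qquad(j\ge0).
\]
Since $s\le\Gamma$, each call to $\Solve$ has error at most $\zeta\|h\|/s$. By induction,
\[
\|p_j-F^j\one\|\le\big((1+\zeta)^j-1\big)\sqrt n\,s^{-j}\le\tfrac12s^{-j}\qquad(j\le k),
\]
where the last step uses $k\le\Gamma$ and $\sqrt n\le\Gamma$. So $\frac12s^{-j}\le\|p_j\|\le2\sqrt n\,s^{-j}$, and the choice of $k$ gives $s/2\le\hat s\le2s$.

If $\hat s>4\omega$, then $s>2\omega$ and the new value of $s$ lies in $[s/2,7s/8]$. This proves the invariant and the bound on the number of executions. At the end $s\le8\omega$. Moreover $\|(\sigma I-G)p_1\|\le\sqrt n+\zeta\sqrt n\le2\sqrt n$ and $\|p_1\|\ge1/(2s)$. Therefore $u^\top(\sigma I-G)u\le4\sqrt n\,s\le\eps_0/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fast}]
Every shift used lies in $[\beta+\omega,\Gamma]$, and there are $O(\log^2(mY/\eps))$ calls to $\Solve$. Lemmas~\ref{le:cap} and~\ref{le:solve} then give the running time.

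For correctness, let $f(z)=-\frac12z^\top Gz+g^\top z$, with the computed vector $g$, and let $f^*$ be its minimum on the unit ball. For $\lambda>\beta$ put $x_\lambda=-(\lambda I-G)^{-1}g$. Completing the square,
\[
f(z)=\tfrac12(z-x_\lambda)^\top(\lambda I-G)(z-x_\lambda)+\tfrac12g^\top x_\lambda-\tfrac\lambda2\|z\|^2 .
\]
So $f^*\ge\frac12g^\top x_\lambda-\frac\lambda2$, and every unit vector $z$ satisfies
\begin{equation}\label{eq:cert}
f(z)-f^*\le\tfrac12(z-x_\lambda)^\top(\lambda I-G)(z-x_\lambda).
\end{equation}
Note also that $\Solve(\lambda,-g)$ is within distance $\zeta$ of $x_\lambda$.

In the first branch $\|x\|\le1$, so a suitable $\theta$ exists and $|\theta|\le2$. By \eqref{eq:cert} with $\lambda=\sigma$ and Lemma~\ref{le:shift},
\[
f(z)-f^*\le\Gamma\zeta^2+\theta^2u^\top(\sigma I-G)u\le\eps_0 .
\]

In the second branch, the bisection maintains $\|x\|>1$, $\|x-x_{\lambda_-}\|\le\zeta$ and $\|x_{\lambda_+}\|\le1+\zeta$. The last condition holds initially because $\Gamma-\beta\ge\|g\|$. At termination $\lambda_+-\lambda_-\le\zeta\omega\le\zeta(\lambda_--\beta)$. Comparing eigen-coordinates gives $\|x_{\lambda_-}\|\le(1+\zeta)\|x_{\lambda_+}\|$. Thus $1<\|x\|\le(1+\zeta)^2+\zeta\le1+4\zeta$, and so $\|z-x_{\lambda_-}\|\le5\zeta$. By \eqref{eq:cert}, $f(z)-f^*\le\frac{25}2\Gamma\zeta^2\le\eps_0$.

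It remains to return to the original objective, rescaled to $d_{\max}=1$. Let $\Phi'$ be $\Phi$ with $K'$ in place of $K$. Up to an additive constant, $-\Phi'/2$ is $f$ with $g_0$ in place of $g$. Since $\|g-g_0\|\le\eps_0$, the output $z$ maximizes $\Phi'$ over the ball within $6\eps_0$.

Lemma~\ref{le:cap} gives $\|K-K'\|\le Nm^2/R$. On the ball, $\sqrt\Phi$ and $\sqrt{\Phi'}$ are therefore within $YNm^2/R$ of each other, and both are at most $\sqrt N\,Y$. By the choice of $R$, $|\Phi-\Phi'|\le\eps_0$. Hence
\[
\Phi(z)\ge\Phi^*-8\eps_0=\Phi^*-\eps/N .
\]
Finally, the average of $\Phi$ at the two points $\pm\one/\sqrt n$ is at least $\|K\one\|^2/n=n_u/n\ge1/N$. So $\Phi^*\ge1/N$, and $\Phi(z)\ge(1-\eps)\Phi^*$.
\end{proof}

\end{document}
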